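\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Lin}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathcal E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\relim}{\textsc{RElim}}

\title{On the Completeness Needed for Representation Learning\\ in Reward-Free and Reward-Aware RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $d$-dimensional features must be selected from a candidate class, low-rank dynamics make reinforcement learning (RL) sample-efficient, while linear Bellman completeness does not \citep{chen22}. We locate the boundary between these two settings. The conditions we consider ask that the backup of any function linear in $k$ candidates be linear in one fixed candidate, or in some $\ell$ candidates. With a fixed candidate, $k=1$ already suffices for reward-aware RL, although both Bellman Eluder dimensions can be exponential. Reward-free RL is then exponentially hard, even with only two candidates, and becomes polynomial at $k=2$. Without a fixed candidate, both problems are tractable for constant $d$ if and only if $k\ge2\ell$. For $(k,\ell)=(2,1)$ and $K$ actions, the sample complexity scales as $K^{\lfloor\log_2d\rfloor+2}$, and we prove that this exponent is optimal whenever $d$ is not a power of two. The upper bounds hold for general non-linear function classes.
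\end{abstract}

\section{Introduction}

Two assumptions dominate the theory of RL with linear features. In a low-rank MDP, the backup of every function is linear. Under linear completeness, only the backups of linear functions need to be. If the features are known, either assumption permits sample-efficient learning \citep{zanette20}. \citet{chen22} discovered that the two diverge once the features are only known to lie in a class $\Phi$. Low-rank MDPs can still be explored, even without rewards, at a cost logarithmic in $|\Phi|$, whereas linear completeness can require exponentially many episodes. They suggested that a stronger form of completeness may be needed.

Which form is needed matters, because it tells us what a representation has to predict: the whole next-state distribution, or only the value functions that the learner might try. In this paper, we settle the question for a natural family of conditions. We write $k\to\ell$ if the backup of any function linear in $k$ candidates is linear in some $\ell$ candidates, and $k\to\star$ if it is always linear in the same unknown candidate $\phi^\star$. Table~\ref{tab} classifies all of these conditions. The boundary lies well beyond low-rank dynamics, and it differs between reward-aware and reward-free RL.

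\begin{table}[h]
\centering\small
\begin{tabular}{cllll}
\toprule
&\textbf{Setting}&\textbf{Reward-aware}&\textbf{Reward-free}&\textbf{Reference}\\\midrule
1&Low-rank MDP, $\phi^\star\in\Phi$&poly&poly&\citet{chen22}\\
2&$k\to\star$, $k\ge2$&poly&poly&\textbf{Corollary~\ref{cor:free}}\\
3&$1\to\star$&poly&$2^{\Omega(H)}$, even if $|\Phi|=2$&\textbf{Corollary~\ref{cor:aware}, Theorem~\ref{thm:two}}\\
4&$2\to1$&$K^{\lfloor\log_2d\rfloor+2}\,$poly&$K^{\lfloor\log_2d\rfloor+2}\,$poly&\textbf{Corollary~\ref{cor:free}, Theorem~\ref{thm:exp}}\\
5&$k\to\ell$, $k\ge2\ell$&$K^{\lfloor\log_2\ell d\rfloor+2}\,$poly&$K^{\lfloor\log_2\ell d\rfloor+2}\,$poly&\textbf{Corollary~\ref{cor:free}}\\
6&$k\to\ell$, $k<2\ell$&$2^{\Omega(H)}$&$2^{\Omega(H)}$&\textbf{Theorem~\ref{thm:kl}}\\
7&Linear completeness, $\phi^\star\in\Phi$&$2^{\Omega(H)}$&$2^{\Omega(H)}$&\citet{chen22}\\\bottomrule
\end{tabular}
\caption{Episodes needed with unknown $d$-dimensional features, $K$ actions and horizon $H$. ``poly'' is an upper bound polynomial in $d,\ell,H,\log|\Phi|,1/\eps$, and in $K$ (Rows 1--3) or $\log K$ (Rows 4 and 5). The exponent in Row 4 has a matching lower bound unless $d$ is a power of two.}
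\label{tab}
\end{table}

\paragraph{Algorithmic contribution: beyond Q-type and V-type errors}
The usual elimination algorithms execute the greedy policy of a hypothesis. Under $1\to\star$, exponentially many hypotheses can predict the right state values and each recommend a wrong action somewhere different. We use a hypothesis only for its state values and relearn the actions layer by layer. As a result, Bellman completeness suffices as soon as the expected state values form a low-rank matrix (Theorem~\ref{thm:aware}).

\paragraph{Algorithmic contribution: exploration without a true feature}
Under $2\to1$, no single candidate is assumed to be correct, and no matrix is assumed to have low rank. We show that a $d$-parameter class containing the backups of linear combinations of any two of its members can nonetheless be explored (Theorem~\ref{thm:free}). The algorithm follows a random surviving hypothesis and then takes random actions. Brouwer's fixed point theorem shows that $\lfloor\log_2d\rfloor+2$ random actions are enough.

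\paragraph{Implications: positive results}
Representation learning does not require low-rank dynamics. Moreover, a single closure property covers all three applications in \citet{chen22}: linear MDPs and linear completeness with known features, with any number of actions, and low-rank MDPs with unknown features. No Bellman Eluder (BE) dimension has to be assumed.

\paragraph{Implications: negative results}
Choosing between just two representations can make reward-free RL exponentially hard while every individual task stays easy. The factor of two in $k\ge2\ell$ is sharp. In particular, the closure of the difference class used by \citet{chen22}, which corresponds to $2\to2$, is insufficient without a structural assumption, and so is $3\to2$.

\paragraph{Related work}
Low-rank MDPs with unknown features are well understood \citep{agarwal20,modi21,mhammedi23}. Linear completeness with known features now admits polynomial-time algorithms \citep{golowich24,fan26}. To our knowledge, no earlier guarantee covers Rows 2--5 of Table~\ref{tab}.

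General model-free results assume a structural parameter, such as the Bellman rank \citep{jiang17}, the BE dimension \citep{jin21}, or coverability and the sequential extrapolation coefficient \citep{xie23}. Proposition~\ref{prop} shows that they do not imply Theorem~\ref{thm:aware}, and that the theorems of \citet{chen22} do not imply Theorem~\ref{thm:free}. Stronger closure conditions appear in \citet{wang19} and \citet{wang20}, but together with generalized linear structure or bounded eluder dimension. The reward-free framework of \citet{chenmei22} requires a model class.

We borrow several tools. Exploring with zero reward, and certifying an offline error through its chain of backups, is the idea of \citet{chen22}; \citet{xie23} gave a squared-loss version. The squared-loss test comes from \citet{antos08} and \citet{jin21}. Training a policy layer by layer on its own roll-in is due to \citet{ross10}, and \citet{dann18} also fit policies separately from state values. Per-state optimal designs were used by \citet{agarwal22}. The configurations excluded by our proofs are distributional versions of star sets \citep{hanneke15,foster21}.

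\section{Preliminaries}

\paragraph{Markov Decision Processes (MDPs)}
An MDP has steps $h\in[H]=\{0,\dots,H-1\}$, finite but arbitrarily large state spaces $\mathcal X_h$, $K$ actions and a fixed initial state $x_0$. For a state-action function $g$ at step $h+1$, let
\[
V_g(x)=\max_a g(x,a),\qquad (\T g)(x,a)=\E[V_g(x_{h+1})\mid x_h=x,\ a_h=a].
\]
Functions at step $H$ are zero. The zero-reward backup $\T$ is positively homogeneous and non-expansive in the sup norm, and $\T^j$ denotes $j$ consecutive backups. We write $\E_\pi g$ for the expectation of $g$ at its own step under policy $\pi$, so that $\E_\pi g\le\E_\pi\T g$. Greedy policies break ties by a fixed order.

Rewards are deterministic and satisfy $\sum_h\|R_h\|_\infty\le1$. The expected return of $\pi$ is $v^\pi$, and the optimal return is $v^*$. A \emph{reward-aware} learner knows $R$ and must output an $\eps$-optimal policy. A \emph{reward-free} learner first collects data, and must then output an $\eps$-optimal policy for every reward in a given class without further interaction.

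\paragraph{Function approximation}
A \emph{$(b,d)$-class}, for an integer $d\ge1$, is a product $\F=\F_0\times\dots\times\F_{H-1}$ of sets of $[-1,1]$-valued functions such that, for all $\rho\in(0,1]$, each $\F_h$ contains a sup-norm $\rho$-cover of size at most $e^b\rho^{-d}$.

The \emph{action dimension} $A\ge1$ is the largest dimension of $\spn\{f(x,\cdot):f\in\F_h\}$ over all $h$ and $x$. Always $A\le K$, and $A\le d$ for known linear features. By the theorem of \citet{kw60}, one can compute from $\F$ a randomized policy $u$ with
\begin{equation}\label{eq:kw}
\max_a g(x,a)^2\le A\,\E_{a\sim u_h(x)}\,g(x,a)^2\qquad\text{for all $h$, $x$ and }g\in\spn\F_h .
\end{equation}
The notation $\tilde O$ hides factors polylogarithmic in $A,H,b,d,1/\eps,1/\delta$ and the other parameters of a statement.

\paragraph{Unknown representations}
Let $\Phi=\Phi_0\times\dots\times\Phi_{H-1}$ be a finite class of candidate feature maps of dimension at most $d$. Let $\Lin_h^k$ be the set of functions that are linear in the concatenation of some $k$ members of $\Phi_h$, with repetitions allowed. We do not constrain parameter norms.

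\begin{definition}[Completeness of a feature class]
For $k,\ell\ge1$, the class $\Phi$ is \emph{$k\to\ell$ complete} if $\T\Lin_{h+1}^k\subseteq\Lin_h^\ell$ for all $h$. It is \emph{$k\to\star$ complete} if there is $\phi^\star\in\Phi$ such that every function in $\T\Lin^k_{h+1}$ is linear in $\phi_h^\star$, for all $h$.
\end{definition}

A low-rank MDP with a realizable class is $k\to\star$ complete for every $k$. When $|\Phi|=1$, all of these conditions reduce to linear completeness. Rewards are taken to satisfy $R_h\in\Lin_h^1$, and under $1\to\star$ they are linear in $\phi^\star$. We put
\[
\F_h(\Phi)=\{f\in\Lin^1_h:\|f\|_\infty\le1\}.
\]
The unit ball of a $d$-dimensional normed space has a $\rho$-cover of size $(3/\rho)^d$. Hence $\F(\Phi)$ is a $(b,d)$-class with $b=\log|\Phi|+d\log3$.

\section{\relim{} algorithms and results}

Both of our algorithms follow a template that we call \relim{} (Random Elimination): draw a uniformly random surviving hypothesis, collect data with it, and remove the hypotheses that the data refute. Given a class $\G$, a reward $R$ and $n$ transitions $(x_i,a_i,x_i')$ at step $h$, the squared Bellman error is estimated by
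\begin{equation}\label{eq:est}
\hE_h(f,\psi)=L(f,\psi)-\inf_{g\in\G_h}L(g,\psi),\qquad
L(f,\psi)=\frac1n\sum_{i=1}^n\big(f(x_i,a_i)-R_h(x_i,a_i)-V_\psi(x_i')\big)^2 .
\end{equation}
The tolerance $\beta$, the sample size $n$ and the number of rounds $N$ are set in the appendices. Throughout, $\eta=\sqrt\beta/4$.

\subsection{Reward-aware \relim}

\begin{algo}[Reward-aware \relim; \eqref{eq:est} is used with $\G=\F$]\label{alg:aware}
Initialize $S$ to an $\eta$-cover $\bar\F\subseteq\F$. Repeat the following $N$ times, or until $S$ is empty.
\begin{enumerate}
\item Draw $f\in S$ uniformly.
\item For $h=0,\dots,H-1$: collect $n$ transitions at step $h$, rolling in with $\pi_0,\dots,\pi_{h-1}$ and drawing $a_h$ from $u$. Choose $\hat g_h\in\F_h$ with $\hE_h(\hat g_h,f_{h+1})\le2\beta$, and let $\pi_h$ be greedy for $\hat g_h$.
\item Let $\hat v$ be the mean return of $n$ episodes of $\pi$.
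\item Remove every $f'\in S$ with $\max_h\hE_h(f'_h,f'_{h+1})>8\beta$ or $V_{f'_0}(x_0)\le\hat v+\eps/2$.
\end{enumerate}
Return the policy with the largest $\hat v$.
\end{algo}

\subsubsection{Main results for reward-aware \relim}

\begin{definition}[Value rank]
The \emph{value rank} of $\F$ is the maximum over $h$ of the rank of the matrix $(\pi,f)\mapsto\E_\pi V_f(x_h)$. Here $f$ ranges over $\F_h$, and $\pi$ ranges over the greedy policies of members of $\F$.
\end{definition}

\begin{theorem}\label{thm:aware}
Let $\F$ be a $(b,d)$-class with $R_h+\T\F_{h+1}\subseteq\F_h$ for all $h$, and with value rank at most $D$, where $D\ge1$. With probability at least $1-\delta$, Algorithm~\ref{alg:aware} returns an $\eps$-optimal policy after
\[
\tilde O\big(A\,H^5D^3(b+d)^2/\eps^2\big)
\]
episodes.
\end{theorem}

The proof is in Appendix~\ref{app:aware}. For $h\ge1$, the difference of two columns of the value matrix is a difference of two Q-type Bellman errors at step $h-1$. The value rank therefore exceeds the Q-type Bellman rank by at most one. It can be exponentially smaller (Proposition~\ref{prop}).

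\subsubsection{Reward-aware \relim{} for unknown representations}

\begin{corollary}\label{cor:aware}
If $\Phi$ is $1\to\star$ complete and $R$ is linear in $\phi^\star$, then $\tilde O\big(AH^5d^3(d+\log|\Phi|)^2/\eps^2\big)$ episodes suffice for reward-aware RL.
\end{corollary}

\subsection{Reward-free \relim}

For a class $\F$ with $0\in\F_h$ for all $h$, define the \emph{pair class}
\[
\G_h=\{wf+w'f':f,f'\in\F_h,\ |w|+|w'|\le1\}.
\]
A \emph{chain} is a sequence $c=(c_0,\dots,c_h,0,\dots,0)$, for some $h$, with $c_j\in\F_j$ for $j<h$ and $c_h\in\G_h$. Let $\bar{\mathcal C}$ be an $\eta$-cover of the set of chains that itself consists of chains. The rewards to be solved are
\[
\mathcal R(\F)=\Big\{R:\ R_h=w_hr_h,\ r_h\in\F_h,\ \textstyle\sum_h|w_h|\le1\Big\}.
\]
For a policy $\pi$ and $s\in\{0,\dots,H\}$, let $\pi^{[s]}$ follow $\pi$ before step $s$ and follow $u$ from step $s$ on.

\begin{algo}[Reward-free \relim; \eqref{eq:est} is used with the pair class and zero reward]\label{alg:free}
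\leavevmode

\emph{Online phase.} Let $\tau=\eps/(8H)$ and $S=\{c\in\bar{\mathcal C}:V_{c_0}(x_0)>\tau\}$. Repeat the following $N$ times, or until $S$ is empty.
\begin{enumerate}
\item Draw $c\in S$ uniformly, and let $\pi$ be its greedy policy.
\item Collect and save a dataset of $n$ episodes. Each follows $\pi^{[s]}$ for a fresh uniform $s$.
\item Remove every $c'\in S$ with $\max_h\hE_h(c'_h,c'_{h+1})>8\beta$.
\end{enumerate}

\emph{Offline phase.} Given $R\in\mathcal R(\F)$, let $W_h=\sum_{j\ge h}|w_j|$ and $\psi_H=0$. For $h=H-1,\dots,0$:
\begin{enumerate}
\item Choose $\hat f_h\in\F_h$ with $\hE_h(\hat f_h,\psi_{h+1})\le2\beta$ on every saved dataset, or arbitrarily if there is none.
\item Set $\hat Q_h=R_h+W_{h+1}\hat f_h$ and $\psi_h=\hat Q_h/W_h\in\G_h$, with $\psi_h=0$ if $W_h=0$.
\end{enumerate}
Return the greedy policy of $\hat Q$.
\end{algo}

\subsubsection{Main results for reward-free \relim}

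\begin{definition}[Pair completeness]
The class $\F$ is \emph{pair complete} if $0\in\F_h$ and $\T\G_{h+1}\subseteq\F_h$ for all $h$.
\end{definition}

Equivalently, the realizability assumption $Q_R^*\in\F+R$ of \citet{chen22} holds for every reward that pays a member of the pair class at one step and nothing elsewhere.

\begin{theorem}\label{thm:free}
Let $\F$ be a pair complete $(b,d)$-class, and let $J=\lfloor\log_2d\rfloor+2$. With probability at least $1-\delta$, Algorithm~\ref{alg:free} returns an $\eps$-optimal policy for every $R\in\mathcal R(\F)$ after
\[
\tilde O\big(A^J H^7d^3(b+d)^2/\eps^2\big)
\]
episodes. If each set $\T\G_{h+1}$ also lies in a linear space of dimension $d$, the same holds with $J=1$.
\end{theorem}

The first statement assumes no rank, dimension or coverage condition on the MDP. For a constant number of actions, its bound is polynomial in all remaining parameters. The proof is in Appendix~\ref{app:free}.

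\subsubsection{Reward-free \relim{} for unknown representations}

\begin{corollary}\label{cor:free}
Consider reward-free RL for all rewards with $R_h\in\Lin^1_h$. If $\Phi$ is $2\to1$ complete, then
\[
\tilde O\big(A^JH^7d^3(d+\log|\Phi|)^2/\eps^2\big),\qquad J=\lfloor\log_2d\rfloor+2,
\]
episodes suffice. If $\Phi$ is $2\to\star$ complete, the bound holds with $J=1$. If $\Phi$ is $k\to\ell$ complete with $k\ge2\ell$, the first bound holds with $\ell d$ and $\ell\log|\Phi|$ in place of $d$ and $\log|\Phi|$.
\end{corollary}

Neither corollary can be obtained by bounding a BE dimension.

\begin{proposition}\label{prop}
For every $m$, there are a $1\to\star$ complete instance and a $2\to1$ complete instance, each with $d=K=2$ and $H,\log|\Phi|=O(m)$, in which the Q-type and V-type BE dimensions of $\F(\Phi)$ are at least $2^m$ at every scale below one. In the first instance, the coverability and the sequential extrapolation coefficient over $2^m$ rounds are also at least $2^m$.
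\end{proposition}

\subsection{Intuition and proof sketch for \relim}

Random elimination is slow only if there are many wrong hypotheses, none of which is refuted by the data of another. Both proofs show that such a family is small.

In the reward-aware case, the relearned policy loses value only through the errors $\E_\pi[V_{f_h}-V_{R_h+\T f_{h+1}}]$. The two terms take their own maxima over actions, so both are entries of the value matrix. A large family of hypotheses that do not refute each other would give a large diagonally dominant matrix of small rank.

In the reward-free case, suppose $d+1$ errors are each visible only to their own policy. Give them independent coefficients and merge them two at a time along a binary tree, taking one backup per level. Pair completeness keeps every result in $\F$. The backups are non-linear, but near the trajectories of each policy only one error is present, so its coefficient survives. The root then has $d+1$ degrees of freedom, which a $d$-parameter class cannot have.

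\section{Hardness results for unknown representations}

All lower bounds concern learners that succeed with probability at least $2/3$, and all instances are deterministic. The proofs are in Appendix~\ref{app:hard}. The first result shows that Corollary~\ref{cor:aware} has no reward-free counterpart.

\begin{theorem}\label{thm:two}
For every $H\ge3$, there are a class $\Phi$ with $|\Phi|=d=K=2$, a family of MDPs for which it is $1\to\star$ complete, and a set of $2^{H-2}$ rewards linear in both candidates, such that reward-free RL with $\eps=1/(2H)$ requires $2^{H-2}/6$ episodes.
\end{theorem}

With $|\Phi|=1$ the problem is polynomial by Corollary~\ref{cor:free}. The hard instance of \citet{chen22} uses exponentially many candidates, so it leaves open a bound polynomial in $|\Phi|$. Theorem~\ref{thm:two} rules out such a bound for reward-free RL.

The next result determines the exponent in Theorem~\ref{thm:free}.

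\begin{theorem}\label{thm:exp}
Let $d\ge2$, $K\ge3$ and $p=\lfloor\log_2(d-1)\rfloor$. There is a family of $2\to1$ complete instances with $H=p+3$ and $\log|\Phi|=O(dH^2\log K)$ on which reward-aware RL with $\eps=1/5$ requires $\Omega(K^{p+2})$ episodes.
\end{theorem}

Here $p+2=J$ unless $d$ is a power of two, in which case $p+2=J-1$. Finally, the condition $k\ge2\ell$ cannot be relaxed.

\begin{theorem}\label{thm:kl}
Fix $k<2\ell$. For every $H\ge2$, there is a family of $k\to\ell$ complete instances with $d=2$, $K=O(H)$ and $\log|\Phi|=O(H^2)$ on which reward-aware RL with $\eps=1/5$ requires $\Omega(2^H)$ episodes.
\end{theorem}

\section{Conclusion and discussion}

We classified a family of completeness conditions lying between the tractable and intractable settings of \citet{chen22}. For a known reward, it is enough that one representation predicts the value functions of each competitor. For reward-free RL this is not enough, and predicting combinations of two competitors is. Closure under pairs also removes the need for a single correct representation, at a quasi-polynomial price that cannot be avoided.

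Our results are statistical. The algorithms enumerate a cover, completeness is assumed to hold exactly, and the powers of $H$, $d$ and $b$ are not optimized. Algorithm~\ref{alg:aware} also relies on completeness to relearn actions, whereas low Bellman rank needs only realizability. This suggests the following question.
\begin{center}
\textbf{Is low value rank sufficient for reward-aware RL when only $Q^*$ is realizable?}
\end{center}

\appendix

\section{Auxiliary results}

The first lemma is the standard guarantee for the estimator \eqref{eq:est}.

\begin{lemma}\label{lem:reg}
Let $\G$ be a $(b,d)$-class with $R_h+\T\G_{h+1}\subseteq\G_h$. Draw $n$ independent transitions at step $h$ with $(x,a)\sim\mu$. There is an absolute constant $C$ such that, if $\beta\le1$ and $n\ge C(b+d\log(C/\beta)+\log(1/\delta'))/\beta$, then with probability at least $1-\delta'$, all $f\in\G_h$ and $\psi\in\G_{h+1}$ satisfy
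\begin{equation}\label{eq:reg}
\tfrac12e-\beta\le\hE_h(f,\psi)\le\tfrac32e+2\beta,\qquad\text{where } e=\E_\mu(f-R_h-\T\psi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=R_h+\T\psi$, $y=R_h(x,a)+V_\psi(x')$ and $Z_f=(f-y)^2-(g-y)^2$. Then $\E Z_f=e$ and $|Z_f|\le6|f-g|$, so $|Z_f|\le12$ and $\E Z_f^2\le36e$. Bernstein's inequality and a union bound show that the empirical mean satisfies $|\hat Z_f-e|\le e/2+\beta/2$ for all $(f,\psi)$ in a cover whose radius is a small constant times $\beta$. Since $Z_f$ is $O(1)$-Lipschitz in $(f,\psi)$ for the sup norm, $|\hat Z_f-e|\le e/2+\beta$ holds for all pairs.

Finally, $\hE_h(f,\psi)=\hat Z_f-\inf_{f'\in\G_h}\hat Z_{f'}$. The infimum is at least $-\beta$ by the bound just proved, and at most $0$ because $g\in\G_h$.
\end{proof}

We use four consequences of \eqref{eq:reg}:
\begin{equation}\label{eq:use}
e=0\ \Rightarrow\ \hE_h\le2\beta\ \Rightarrow\ e\le6\beta,\qquad\qquad
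e\le4\beta\ \Rightarrow\ \hE_h\le8\beta\ \Rightarrow\ e\le18\beta .
\end{equation}

\begin{lemma}[Random elimination]\label{lem:elim}
A process starts with a finite set $S=S_0$. In each round it draws $c\in S$ uniformly, runs a randomized experiment determined by $c$, and removes a set of hypotheses determined by the outcome. Some outcomes are marked as failures. Suppose that:
\begin{enumerate}
\item[(i)] a non-failing outcome for $c$ removes $c$;
\item[(ii)] given any $m+1$ distinct hypotheses and a non-failing outcome for each, the outcome for one of them removes another.
\end{enumerate}
Then the probability that $N$ rounds pass without failure and leave $S$ non-empty is at most $|S_0|e^{-N/(2m)}$.
\end{lemma}

\begin{proof}
Modify the process so that a failure removes everything. This does not change the event in question. In a round with $|S|=q\ge1$, generate an outcome for every $c\in S$ before the draw. Put an arc from $c$ to $c'$ if the outcome for $c$ removes $c'$.

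Every vertex has a loop, and the underlying simple graph has no independent set of size $m+1$. By Tur\'an's theorem it has at least $(q^2/m-q)/2$ edges. Counting loops, there are at least $q^2/(2m)$ arcs. A uniform draw thus removes at least $q/(2m)$ hypotheses in expectation. After $N$ rounds, $\E|S|\le|S_0|(1-1/(2m))^N$, and Markov's inequality finishes the proof.
\end{proof}

\section{Reward-aware \relim{} results}\label{app:aware}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
Set
\[
\alpha=\frac{\eps}{4H},\qquad \beta=\frac{\alpha^2}{100AD^2},\qquad m=HD+1,\qquad N=\big\lceil2m\log(2|\bar\F|/\delta)\big\rceil,
\]
so that $5\sqrt{A\beta}=\alpha/(2D)$. A round fails if \eqref{eq:reg} is violated on one of its $H$ datasets, or if $|\hat v-v^\pi|>\eps/8$. Each dataset is i.i.d.\ given the earlier ones. By Lemma~\ref{lem:reg} and Hoeffding's inequality, some $n=\tilde O((b+d)/\beta)$ makes the probability of any failure at most $\delta/2$. Since $\log|\bar\F|=\tilde O(H(b+d))$, the total of $N(H+1)n$ episodes is as stated.

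For $f\in\F$, write $g^f_h=R_h+\T f_{h+1}\in\F_h$ and
\[
\Gamma_h(\pi,f)=\E_\pi\big[V_{f_h}(x_h)-V_{g_h^f}(x_h)\big].
\]
Suppose a non-failing round with policy $\pi$ does not remove $f'$. By \eqref{eq:kw} and \eqref{eq:use}, for every $h$,
\begin{equation}\label{eq:off}
|\Gamma_h(\pi,f')|\le\E_\pi\max_a\big|f'_h-g_h^{f'}\big|(x_h,a)\le\sqrt{18A\beta}\le\frac{\alpha}{2D}.
\end{equation}
Call an outcome for $f$ \emph{accurate} if $V_{f_0}(x_0)\le\hat v+\eps/2$. We prove three claims.

\paragraph{Claim 1} \emph{If a non-failing outcome for $f$ is inaccurate, then $\Gamma_h(\pi,f)>\alpha$ for some $h$.}

The policy $\pi_h$ is greedy for $\hat g_h$. Hence \eqref{eq:kw} and \eqref{eq:use} give
\[
\E_\pi\big[V_{g_h^f}(x_h)-g_h^f(x_h,a_h)\big]\le2\,\E_\pi\max_a\big|\hat g_h-g_h^f\big|(x_h,a)\le2\sqrt{6A\beta}\le\frac{\eps}{8H}.
\]
Telescoping along the episode,
\[
\frac{3\eps}8<V_{f_0}(x_0)-v^\pi=\sum_h\E_\pi\big[V_{f_h}(x_h)-g_h^f(x_h,a_h)\big]\le\sum_h\Gamma_h(\pi,f)+\frac\eps8 .
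\]
So some term of the last sum exceeds $\eps/(4H)$.

\paragraph{Claim 2} \emph{The hypotheses of Lemma~\ref{lem:elim} hold.}

An accurate outcome for $f$ removes $f$ by the value test. An inaccurate one removes $f$ by Claim 1 and \eqref{eq:off}. This proves (i).

For (ii), take $HD+2$ hypotheses with non-failing outcomes, and suppose that none removes another. At most one outcome is accurate, since of two accurate hypotheses the one predicting the larger value removes the other. By Claim 1 and the pigeonhole principle, there are a step $h$ and $D+1$ hypotheses $f^i$, with policies $\pi^i$, such that $\Gamma_h(\pi^i,f^i)>\alpha$.

By \eqref{eq:off}, the matrix $\big(\Gamma_h(\pi^l,f^i)\big)_{l,i}$ is strictly diagonally dominant, so it has rank $D+1$. But each $\pi^l$ is greedy for a member of the product class $\F$, and both $f^i_h$ and $g_h^{f^i}$ lie in $\F_h$. The columns are therefore differences of columns of the value matrix, restricted to these rows. The rank is at most $D$, a contradiction.

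\paragraph{Claim 3} \emph{If no round fails and $S$ becomes empty, the output is $\eps$-optimal.}

Backward induction gives $Q^*\in\F$. Let $\bar f\in\bar\F$ be within $\eta$ of $Q^*$. Its Bellman residuals are at most $2\eta$ everywhere, so it passes every Bellman test by \eqref{eq:use}. It must have been removed by the value test, in a round with $\hat v\ge v^*-\eta-\eps/2$. The output therefore has value at least $v^*-\eta-\eps/2-\eps/8\ge v^*-\eps$.

By Claim 2 and Lemma~\ref{lem:elim}, the premise of Claim 3 holds with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:aware}]
Take $\F_h=W_h\F_h(\Phi)$ with $W_h=\sum_{j\ge h}\|R_j\|_\infty$. For $f\in\F_{h+1}$, the function $R_h+\T f$ is linear in $\phi_h^\star$ and bounded by $W_h$, so it lies in $\F_h$. Moreover,
\[
\E_\pi V_f(x_{h+1})=\E_\pi\T f=\langle\E_\pi\phi_h^\star,\theta_f\rangle
\]
for a vector $\theta_f$ that does not depend on $\pi$. At step $0$, all rows of the value matrix coincide. The value rank is thus at most $d$.
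\end{proof}

\section{Reward-free \relim{} results}\label{app:free}

\subsection{Pair completeness limits the number of isolated errors}

Write
\[
\|g\|_{\pi,s}^2=\E_{\pi^{[s]}}g^2,\qquad \|g\|_\pi^2=\frac1{H+1}\sum_{s=0}^H\|g\|^2_{\pi,s}.
\]
The second quantity is the mean square of $g$ under the data distribution of Algorithm~\ref{alg:free}. For $g,g'\in\spn\F_t$ and $t\ge\max(s,1)$, Jensen's inequality and \eqref{eq:kw} give
\begin{equation}\label{eq:lip}
\|\T g-\T g'\|^2_{\pi,s}\le\E_{\pi^{[s]}}\max_a(g-g')^2(x_t,a)\le A\,\|g-g'\|^2_{\pi,s}.
\end{equation}

\begin{lemma}\label{lem:star}
Let $\F$ and $J$ be as in either statement of Theorem~\ref{thm:free}. Let $\alpha>0$ and $\gamma=\alpha^2/(16d^2(H+1)A^J)$. There are no step $h$, functions $g_1,\dots,g_{d+1}\in\G_h$ and policies $\pi_1,\dots,\pi_{d+1}$ with
\[
\E_{\pi_i}g_i\ge\alpha\quad\text{for all }i,\qquad\qquad\|g_i\|^2_{\pi_l}\le\gamma\quad\text{for all }l\ne i .
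\]
\end{lemma}

\begin{proof}
Suppose they exist. Then, for all $s$ and all $l\neq i$,
\begin{equation}\label{eq:small}
A^{J/2}\|g_i\|_{\pi_l,s}\le\frac\alpha{4d}.
\end{equation}

\emph{Case 1: $h<J$.} All backups of $g_1$ lie in $\F$. Using \eqref{eq:kw} at $x_0$ and then \eqref{eq:lip} with $s=0$,
\[
\alpha\le\max_a(\T^hg_1)(x_0,a)\le A^{(h+1)/2}\|g_1\|_{\pi_2,0}\le\frac\alpha{4d},
\]
a contradiction.

\emph{Case 2: $J=1$ and $h\ge1$.} The functions $\T g_i$ lie in a space of dimension $d$, so the matrix $(\E_{\pi_l}\T g_i)_{l,i}$ has rank at most $d$. Its diagonal entries are at least $\alpha$. By \eqref{eq:lip} with $s=h$ and \eqref{eq:small}, the other entries are at most $\alpha/(4d)$ in absolute value. The matrix is thus invertible, a contradiction.

\emph{Case 3: $J=\lfloor\log_2d\rfloor+2$ and $h\ge J$.} Let $r=h-J$. Take a complete binary tree with $2^{J-1}\ge d+1$ leaves. For $t\in[0,1]^{d+1}$, label it as follows:
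\begin{itemize}
\item leaf $i\le d+1$ has label $\T(t_ig_i)$, and the remaining leaves have label $0$;
\item an internal node whose children have labels $B,B'$ has label $\T\big((B+B')/2\big)$.
\end{itemize}
By pair completeness, a label at height $j$ lies in $\F_{h-1-j}$. In particular, the label $B(t)$ of the root lies in $\F_r$. It depends continuously on $t$.

Fix $l$, and let $t^{(l)}$ be $t$ with every coordinate except the $l$-th set to zero. Positive homogeneity gives
\[
B(t^{(l)})=2^{-(J-1)}t_l\,\T^Jg_l,\qquad\text{and}\qquad \lambda_l:=\E_{\pi_l}\T^Jg_l\ge\alpha .
\]
Every backup in the tree acts on a function at step $r+1$ or later, so \eqref{eq:lip} applies with $s=r+1$. Induction on the height, followed by \eqref{eq:small}, yields
\[
\big\|B(t)-B(t^{(l)})\big\|_{\pi_l,r+1}\le2^{-(J-1)}A^{J/2}\sum_{i\ne l}\|g_i\|_{\pi_l,r+1}\le2^{-(J-1)}\frac\alpha4 .
\]
The policies $\pi_l^{[r+1]}$ and $\pi_l$ induce the same law of $(x_r,a_r)$. Define a linear map $\Psi$ into $\mathbb R^{d+1}$ by $\Psi(f)_l=2^{J-1}\E_{\pi_l}f/\lambda_l$. The last two displays show that
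\[
\|\Psi(B(t))-t\|_\infty\le\tfrac14\qquad\text{for all }t\in[0,1]^{d+1}.
\]

For $y\in[1/4,3/4]^{d+1}$, the continuous map $t\mapsto y+t-\Psi(B(t))$ therefore sends $[0,1]^{d+1}$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Psi(B(t))=y$. Hence $\Psi(\F_r)$ contains $[1/4,3/4]^{d+1}$.

The map $\Psi$ is $\Lambda$-Lipschitz for the sup norms, with $\Lambda=2^{J-1}/\alpha$. Applying it to a $\rho$-cover of $\F_r$ and comparing volumes gives
\[
2^{-(d+1)}\le e^b\rho^{-d}(2\Lambda\rho)^{d+1}.
\]
The right side tends to zero with $\rho$, a contradiction.
\end{proof}

\subsection{Proof of reward-free \relim{} under general function approximation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\alpha=\tau/(2H)$, take $\gamma$ from Lemma~\ref{lem:star}, and set
\[
\beta=\gamma/5,\qquad m=Hd,\qquad N=\big\lceil2m\log(2|\bar{\mathcal C}|/\delta)\big\rceil .
\]
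Covering the two functions and the two weights separately shows that $\G$ is an $(O(b+d),2d+2)$-class. Also $\T\G_{h+1}\subseteq\F_h\subseteq\G_h$, so Lemma~\ref{lem:reg} applies. A round fails if \eqref{eq:reg} is violated at some step of its dataset. Some $n=\tilde O((b+d)/\beta)$ makes the probability of any failure at most $\delta/2$. We have $1/\beta=O(A^JH^5d^2/\eps^2)$ and $\log|\bar{\mathcal C}|=\tilde O(H(b+d))$, so $Nn$ is as stated. We prove three claims.

\paragraph{Claim 1} \emph{With probability at least $1-\delta$, no round fails and $S$ becomes empty.}

For a chain $c$, let $g_j^c=(c_j-\T c_{j+1})/2$. Either $c_j\in\F_j$, or $c_j\in\G_j$ and $c_{j+1}=0$. In both cases $g_j^c\in\G_j$. If $c\in S$ has greedy policy $\pi$, then telescoping gives
\[
\tau<V_{c_0}(x_0)=2\sum_j\E_\pi g_j^c .
\]
So there is a step $j(c)$ with $\E_\pi g^c_{j(c)}>\alpha$.

By \eqref{eq:use}, a chain $c'$ that survives a non-failing round with policy $\pi$ satisfies
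\[
\|g_j^{c'}\|_\pi^2\le18\beta/4\le\gamma\qquad\text{for all }j.
\]
Since $\pi^{[H]}=\pi$, we have $\|g^c_{j(c)}\|^2_\pi\ge\alpha^2/(H+1)>\gamma$, so $c$ removes itself. Among any $Hd+1$ chains, $d+1$ share the same step $j(c)$. If none of them removed another, they would contradict Lemma~\ref{lem:star}. Lemma~\ref{lem:elim} now proves the claim.

We work on this event from now on. It does not depend on the reward.

\paragraph{Claim 2} \emph{For every $R\in\mathcal R(\F)$, every $h$ and every policy $\pi$, we have $|\E_\pi[\hat f_h-\T\psi_{h+1}]|\le4\tau$.}

By \eqref{eq:use}, the function $\T\psi_{h+1}\in\F_h$ satisfies the offline constraints, so a feasible $\hat f_h$ exists. Let $g=\pm(\hat f_h-\T\psi_{h+1})/2\in\G_h$, with either sign. Its mean square under each data distribution is at most $3\beta/2$.

Consider the chain $c^*=(\T^hg,\dots,\T g,g,0,\dots,0)$. Its residual is $g$ at step $h$ and zero at all other steps. Let $c\in\bar{\mathcal C}$ be within $\eta$ of $c^*$. Under each data distribution, every residual of $c$ has mean square at most $(\sqrt{3\beta/2}+2\eta)^2\le4\beta$. By \eqref{eq:use}, $c$ passes every online test.

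Since $S$ ends up empty, $c$ was never in $S$, that is, $V_{c_0}(x_0)\le\tau$. Therefore
\[
\E_\pi g\le V_{c_0^*}(x_0)\le\tau+\eta\le2\tau\qquad\text{for every }\pi .
\]
Using both signs proves the claim.

\paragraph{Claim 3} \emph{The greedy policy $\hat\pi$ of $\hat Q$ is $\eps$-optimal.}

Let $\Delta_h=\hat Q_h-R_h-\T\hat Q_{h+1}=W_{h+1}(\hat f_h-\T\psi_{h+1})$. Telescoping gives $\sum_h\E_\pi\Delta_h\le V_{\hat Q_0}(x_0)-v^\pi$ for every $\pi$, with equality for $\hat\pi$. If $\pi^*$ is optimal, Claim 2 yields
\[
v^*-v^{\hat\pi}\le\sum_h\big(\E_{\hat\pi}\Delta_h-\E_{\pi^*}\Delta_h\big)\le8H\tau=\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The pair class of $\F(\Phi)$ consists of members of $\Lin^2$ bounded by one. Under $2\to1$, their backups lie in $\Lin^1$ and are bounded by one, so $\F(\Phi)$ is pair complete. Under $2\to\star$, these backups also lie in a space of dimension at most $d$. Every reward in the statement belongs to $\mathcal R(\F(\Phi))$, with $w_h=\|R_h\|_\infty$. Finally, under $k\to\ell$ with $k\ge2\ell$, the class of concatenations of $\ell$ candidates is $2\to1$ complete and has the same action dimension.
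\end{proof}

\section{Hardness results for unknown representations}\label{app:hard}

Like the construction of \citet{chen22}, our instances hide one location $z^*$ among $M$ possibilities in a tree. An episode visits at most one of these locations. Until $z^*$ is visited, the observations agree with those of a fixed reference MDP. Coupling the learner's run with its run in the reference MDP shows that, for uniform $z^*$ and $n$ episodes,
\begin{equation}\label{eq:needle}
\Pr[z^*\text{ is visited}]\le\frac nM,\qquad
\Pr\big[\text{the output policy reaches $z^*$ with probability}>\tfrac12\big]\le\frac{n+1}M .
\end{equation}
The second bound concerns a reward that does not depend on $z^*$. It uses the fact that a policy reaches at most one location with probability above $1/2$. Below, $e_z$ is the indicator of a state-action pair $z$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\textbf{Family of hard instances.} The instances are indexed by $z^*\in\{0,1\}^{H-2}$ and $\sigma\in\{0,1\}$. At steps $h\le H-3$, the state is the sequence of past actions. At step $H-2$, the state is $y_1$ if the actions so far equal $z^*$, and $y_0$ otherwise. The pairs $(y_0,0)$ and $(y_1,\sigma)$ lead to a final state $x^+$. The other two pairs lead to $x^-$.

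\textbf{Feature class.} At steps $h\le H-3$, the only candidate is the one-hot encoding of the action. At step $H-2$, the two candidates are $\phi^i=e_{(y_0,0)}+e_{(y_1,i)}$ for $i\in\{0,1\}$. At the last step, the only candidate is $\one\{x=x^+\}$.

\textbf{Completeness.} The backup of $\theta\one\{x=x^+\}$ is $\theta\phi^\sigma$. For either $i$, the function $V_{\theta\phi^i}$ equals $\max(\theta,0)$ at both $y_0$ and $y_1$. All backups to steps $h\le H-3$ are therefore constant, and so linear in the one-hot feature. Thus $\Phi$ is $1\to\star$ complete.

\textbf{Lower bound.} For $z\in\{0,1\}^{H-2}$, the reward $R^z$ pays $1/(H-1)$ for each action that agrees with $z$, and another $1/(H-1)$ at $x^+$. The optimal value of $R^{z^*}$ is $1$. A $1/(2H)$-optimal policy for it must play $z^*$ followed by $\sigma$ with probability above $1/2$. No policy does this for both values of $\sigma$.

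Draw $z^*$ and $\sigma$ uniformly. Conditionally on $z^*$ and on never visiting $y_1$, the data are independent of $\sigma$. By \eqref{eq:needle}, the learner succeeds with probability at most $1/2+n/2^{H-2}$. Hence $n\ge2^{H-2}/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\textbf{Family of hard instances.} At steps $h\le p+1$, the state is the sequence of past actions. The final state, at step $p+2$, is a number $r\in\{-1,0,1\}$. At step $p+1$, two special actions \emph{up} and \emph{down} lead to $r=1$ and $r=-1$. The remaining $M=K^{p+1}(K-2)$ state-action pairs at this step are called ordinary. They lead to $r=0$, except for one pair $z^*$, which leads to $r=1$.

Let $\kappa=\one\{\text{up}\}-\one\{\text{down}\}$. The rewards are $R_{p+1}=-\kappa/2$ and $R_{p+2}=r/2$, and zero earlier.

\textbf{Feature class.} The only candidate at the last step is $r$. At step $p+1$, the candidates are $\kappa$ and the functions $\kappa+e_z$ for ordinary $z$. At a step $h\le p$, a candidate consists of the constant function and the indicators of any $2^{p-h}$ or fewer pairs. The dimension is at most $2^p+1\le d$. Each step has $K^{O(dH)}$ candidates, and every $R_h$ lies in $\Lin^1_h$.

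\textbf{Completeness.} The backup of $\theta r$ is $\theta(\kappa+e_{z^*})$.

At step $p+1$, consider $g=\theta(\kappa+e_z)+\theta'(\kappa+e_{z'})$ with $z\ne z'$. The special actions guarantee the value $|\theta+\theta'|$ at every state. The inequalities $\theta>|\theta+\theta'|$ and $\theta'>|\theta+\theta'|$ cannot both hold. So $V_g$ is constant outside at most one state. The same is immediate if $z=z'$, or if one of the candidates is $\kappa$. Each state has a unique parent pair, so $\T g\in\Lin^1_p$.

For $h<p$, a member of $\Lin^2_{h+1}$ is constant outside at most $2^{p-h}$ pairs. Its backup has the same property and therefore lies in $\Lin_h^1$.

\textbf{Lower bound.} The trajectory through $z^*$ has return $1/2$, and all others have return $0$. A $1/5$-optimal policy reaches $z^*$ with probability at least $3/5$. By \eqref{eq:needle}, $n+1\ge2M/3\ge2K^{p+2}/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
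\textbf{Family of hard instances.} At steps $h\le H-2$, the state is a node of a binary tree or an absorbing sink. Actions $0$ and $1$ move down the tree. A node together with one of these two actions is called a tree pair. There are also probe actions $(\pm,i)$ for $1\le i\le q$, which lead to the sink. At step $H-2$, one of the $M=2^{H-1}$ tree pairs, $z^*$, leads to $x^+$. All other pairs at that step lead to the sink. The only reward is $1$ at $x^+$.

\textbf{Feature class.} For every tree pair $z$ and every $s\in\mathbb Z/\ell\mathbb Z$, choose a vector $w_{z,s}\in\{0,1\}^q$. We require that, among any $4\ell$ or fewer of these vectors, each has a coordinate where it is $1$ and the others are $0$.

Such vectors exist with $q=O(\ell^2(H+\log\ell))$. Indeed, draw all entries independently with mean $1/(4\ell)$. A given coordinate isolates a given vector from $4\ell-1$ others with probability at least $1/(4e\ell)$. There are at most $(\ell2^H)^{4\ell}$ requirements, so a union bound applies.

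Let $p_{z,s}$ equal $e_z$ on actions $0$ and $1$, and equal $\pm\ell^2(w_{z,s}-w_{z,s+1})_i$ on the probe $(\pm,i)$ at every state. The candidates at the step of $z$ are the two-dimensional features $(1,p_{z,s})$. The only candidate at the last step is $\one\{x=x^+\}$. Summing over $s$ cancels the probe values:
\[
\sum_s p_{z,s}=\ell\,e_z .
\]
Hence every function in $\spn\{1,e_z\}$ lies in $\Lin^\ell$.

\textbf{Completeness.} The backup of $\theta\one\{x=x^+\}$ is $\theta e_{z^*}$. At an earlier step, a member of $\Lin^k$ has the form $g=c+\sum_{z,s}\theta_{z,s}p_{z,s}$, with at most $2\ell-1$ non-zero coefficients $\theta_{z,s}$. At every state, its best probe has value $c+\mu$, where
\[
\mu=\ell^2\Big\|\sum_{z,s}(\theta_{z,s}-\theta_{z,s-1})w_{z,s}\Big\|_\infty\ge\ell^2\max_{z,s}|\theta_{z,s}-\theta_{z,s-1}| .
\]
The inequality holds because fewer than $4\ell$ vectors have a non-zero coefficient in the sum.

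Suppose $\theta_{z,s}=0$ for some $s$. Then $|\theta_{z,s'}|\le\mu/\ell$ for all $s'$, and so $g(z)=c+\sum_{s'}\theta_{z,s'}\le c+\mu$. At most one $z$ has all $\ell$ of its coefficients non-zero. Therefore $V_g=c+\mu$ outside at most one node. If $z'$ is the parent pair of that node, then $\T g\in\spn\{1,e_{z'}\}\subseteq\Lin^\ell$.

\textbf{Lower bound.} A $1/5$-optimal policy reaches $z^*$ with probability at least $4/5$. By \eqref{eq:needle}, $n+1\ge2^H/3$.
\end{proof}

\section{Comparison with Bellman Eluder dimensions}

\begin{proof}[Proof of Proposition~\ref{prop}]
In each instance we exhibit $2^m$ members of $\F(\Phi)$ whose average Bellman errors at one step, under one another's greedy policies, form the identity matrix. This holds for both the Q-type and the V-type error, and it gives an eluder sequence of length $2^m$ at every scale below one.

\textbf{A $1\to\star$ complete instance.} Let $H=m+2$. At steps $h\le m$, the state is the sequence of past binary actions. At step $m$, action $0$ leads to $x^+$ and action $1$ leads to $x^-$. The only reward is $1$ at $x^+$.

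The candidate at steps $h<m$ is the one-hot encoding of the action, and the last candidate is $\one\{x=x^+\}$. At step $m$, the candidates are $\phi^\star=\one\{a=0\}$ and, for each leaf $z$, the function $\phi^z$ obtained from $\phi^\star$ by swapping the two actions at $z$. Backups to step $m$ are multiples of $\phi^\star$. Every $V_{\theta\phi^z}$ is constant, as is $V_{\theta\phi^\star}$, so all earlier backups are constant. The class is therefore $1\to\star$ complete.

Let $f^z$ equal $\one\{a=z_h\}$ at steps $h<m$, then $\phi^z$, and then $\one\{x=x^+\}$. Its greedy policy reaches $(z,1)$. Its residual at step $m$ is $\phi^z-\phi^\star$, which is $1$ at $(z,1)$ and vanishes at all other leaves. This gives the identity matrix.

The squared residuals also vanish under the other policies. Each of the $2^m$ hypotheses thus contributes $1$ to the sum that defines the sequential extrapolation coefficient. The policies reach distinct leaves with probability one, so the coverability is at least $2^m$.

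\textbf{A $2\to1$ complete instance.} Let $H=3$, with actions $\pm1$ and zero reward. The state at step $1$ is a uniform $z\in\{\pm1\}^m$, and the state at step $2$ is $(z,a_1)$. For $U\subseteq\{1,\dots,m\}$, let $\chi_U=a_1\prod_{i\in U}z_i$. This is a function of the state and action at step $1$, and of the state alone at step $2$.

The candidates are the single functions $\chi_U$ at step $2$, all pairs $(\chi_U,\chi_{U'})$ at step $1$, and the constant at step $0$. The backup from step $2$ preserves linear combinations of the $\chi_U$, and the backup from step $1$ is constant. So the class is $2\to1$ complete.

The greedy policy of $f^U=(0,\chi_U,\chi_U)$ plays $a_1=\prod_{i\in U}z_i$. The residual of $f^{U'}$ at step $2$ is $\chi_{U'}$, and its mean under this policy is $\one\{U=U'\}$.
\end{proof}

\end{document}
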